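# Minimax rates for causal inference from informatively stratified cluster samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design weights make estimated totals unbiased, but adjusting for an unmeasured cluster-level confounder requires nonlinear functions of cluster totals. We determine what this costs under informative sampling. Each of $m$ clusters has its own covariate density on $[0,1]^d$, bounded above and below, its own $\alpha$-Hölder propensity score and its own $\beta$-Hölder outcome regressions. Outcomes are bounded and overlap is strict. Each cluster is divided into $n$ strata, which may depend on treatment and outcome. Put $s=\alpha+\beta$ and $\gamma=\max(\alpha,\beta)$. With bounded weights and $k$ independent draws per stratum, the minimax error for the average effect in the sampled clusters is of order $(mn)^{-1/2}+n^{-r_k}$, where

$$r_1=\frac{s}{s+d},\qquad r_2=\frac{s}{s+d}\cdot\frac{2\gamma+d}{\gamma+d}.$$

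The exponent $r_1$ is also minimax over all designs with bounded design effect, and calibration with first-order weights attains it. The term $n^{-r_k}$ is a failure of identification, so more clusters do not reduce it. For a single population with $\alpha=\beta$, root-$n$ estimation is possible exactly when $\alpha\ge d/2$ with one draw per stratum, and exactly when $\alpha\ge d/3$ with two. The threshold under independent and identically distributed sampling is $d/4$. For a covariate with $K\le n$ categories of comparable probability, the rate is $(mn)^{-1/2}+(K/n)^k$ for every fixed $k$.

*Keywords:* Calibration; Cross-fitting; Informative sampling; Partial identification; Unmeasured confounder.

## 1 Introduction

Observational data are often collected by sampling clusters and then units within clusters. Unmeasured features of a cluster may affect both treatment and outcome, which calls for comparisons within clusters. Selection of units may depend on their outcomes, which calls for design weights. Yang (2016) addressed both problems by calibrating propensity score weights to design-weighted totals, with constraints for each cluster. Arkhangelsky and Imbens (2024) and Ben-Michael, Feller and Keele (2026) give other treatments of cluster-level confounding.

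Yang (2016) states that the average treatment effect is nonparametrically identified under ignorability, overlap, and independence of the covariates from the cluster effect. That claim cannot hold at a fixed cluster sample size, as results for panel data already suggest (Chernozhukov et al., 2013). In panels with discrete regressors and overlap, however, the ambiguity decays exponentially with the number of observations. The practical question is how much ambiguity remains in a survey, and what design information reduces it.

Survey statisticians know that weighted estimators for multilevel models are biased in small clusters (Pfeffermann et al., 1998), and that joint inclusion probabilities can help (Korn and Graubard, 2003; Rao, Verret and Hidiroglou, 2013). A related bias arises in independent and identically distributed (iid) data. An estimator with $K$ calibration constraints, such as that of Chan, Yam and Zhang (2016), reuses each observation in its own weight. This can produce a bias of order $K/n$ (see Cattaneo, Jansson and Ma, 2019). Cross-fitting and higher-order influence functions remove such terms. They give root-$n$ estimation when $\alpha+\beta>d/2$, a threshold that cannot be lowered (Robins et al., 2008, 2009; Liu et al., 2017; Newey and Robins, 2018).

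This article shows that, under informative stratification, no estimator can recover all of those gains. With one draw per stratum the term $K/n$ is unavoidable, and the smoothness needed for root-$n$ estimation doubles. The least favorable designs are self-weighting, and they estimate every mean at least as precisely as iid sampling. With two draws per stratum a different rate appears, produced by the interaction of two spatial scales. Both rates are determined up to constants for all $\alpha,\beta,d,m$ and $n$.

The closest work we know is that of Garg et al. (2023), on testing the average of many discrete distributions. They show that one draw from each distribution forces a sample size linear in the support, whereas two draws restore the sublinear sample size of iid testing. For treatment effects, two draws do not restore the iid threshold. Our estimators build on replicated sampling (Mahalanobis, 1946), the generalized jackknife (Schucany, Gray and Owen, 1971) and double cross-fitting (Newey and Robins, 2018). Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). The new ingredient is a telescoping identity that makes two data distributions exactly equal while every population satisfies the smoothness constraints.

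Section 2 describes the model and designs, and Section 3 the estimators. Section 4 states the main results. Section 5 treats more draws per stratum, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Basic Setup

A unit has covariates $X\in[0,1]^d$, a treatment $A\in\{0,1\}$, potential outcomes $Y(0),Y(1)\in[-1,1]$, and observed outcome $Y=Y(A)$. Cluster $i$ has an unobserved effect $U_i$ of arbitrary dimension. We represent its population by the law $P_i$ of $Z=(X,A,Y)$ given $U_i$, and write $Pg=\int g\,dP$.

**Assumption 1 (Ignorability).** $Y(a)\perp A\mid X,U_i$ for $a=0,1$.

For a cluster law $P$, let $f$ be the density of $X$, $e(x)=P(A=1\mid X=x)$ and $\mu_a(x)=E_P(Y\mid A=a,X=x)$. The effect in that cluster is

$$\tau(P)=\int(\mu_1-\mu_0)f\,dx.$$

Fix $\alpha,\beta>0$ and $B>2$.

**Assumption 2 (Overlap and smoothness).** In each cluster, $1/B\le f\le B$ and $1/B\le e\le1-1/B$. The $\alpha$-Hölder norm of $e$ and the $\beta$-Hölder norms of $\mu_0,\mu_1$ are at most $B$.

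Nothing links these functions across clusters. Our main target is

$$\bar\tau=m^{-1}\sum_{i=1}^m\tau(P_i).$$

If the clusters are iid, we also consider $\tau=E\tau(P_i)$. This is the population average effect when clusters are drawn with replacement and with probability proportional to size.

Second-stage samples are independent across clusters, and their designs may differ. A weighted sample is a random measure $\hat P=\sum_j\omega_j\delta_{Z_j}$, with weights normalized by the cluster size.

**Definition 1 (Bounded design effect).** A design belongs to $\mathcal D$ if, for all bounded $g$,

$$E\hat Pg=Pg,\qquad \operatorname{var}(\hat Pg)\le B\,Pg^2/n.$$

The analyst sees the sampled units and their weights.

**Definition 2 (Stratified sampling).** A design belongs to $\mathcal S_k$ if it yields independent pairs $(Z_{hr},\omega_{hr})$, for $h\le n$ and $r\le k$, with the following properties. The law of a pair depends only on its stratum $h$, the weights satisfy $0<\omega_{hr}\le B/n$, and each replicate

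$$\hat P_r=\sum_{h=1}^n\omega_{hr}\delta_{Z_{hr}}$$

is unbiased for $P$. The analyst also sees the labels $(h,r)$.

Note that $\mathcal S_1\subset\mathcal D$. A design in $\mathcal S_k$ is *self-weighting* if all weights equal $1/n$. Then $P$ is the average of the $n$ stratum laws. Assumptions 1 and 2 concern $P$ and are not imposed within strata, so selection may be informative.

For a class of designs $\mathcal C$, let $R(\mathcal C)$ be the minimax value of $E|\hat\tau-\bar\tau|$. The supremum is over cluster laws satisfying Assumptions 1 and 2 and over designs in $\mathcal C$. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\beta,d,B$ and $k$.

## 3 Methodology

It is enough to estimate $\theta(P)=\int\mu_1f$ in one cluster. The control mean is estimated by replacing $A$ with $1-A$, and $\hat\tau$ is the average of the differences over clusters.

Write $\mu=\mu_1$, $w=1/e$ and $\langle g,g'\rangle=P(Agg')$, so that $\theta(P)=\langle w,\mu\rangle$. Divide $[0,1]^d$ into $K=\ell^d$ equal cubes. Let $b$ be the vector of monomials of degree at most $\lfloor\gamma\rfloor$ on the unit cube. Let $b_Q$ be its rescaling to the cube $Q$, set to zero elsewhere, and let $\mathcal V_K$ be the span of all these functions. Define

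$$T_Q(P)=(u,\Gamma,y)=K\big(Pb_Q,\;P(Ab_Qb_Q^T),\;P(AYb_Q)\big).$$

Under Assumption 2, $T_Q(P)$ lies in a fixed compact set on which $\Gamma$ is positive definite. Choose a smooth cutoff $\chi$ that equals one near this set and has compact support within $\{\Gamma\succ0\}$. Put

$$F=\chi\,u^T\Gamma^{-1}y,\qquad F_w=\chi\,\Gamma^{-1}u,\qquad F_\mu=\chi\,\Gamma^{-1}y.$$

These functions have bounded derivatives of every order.

### 3.1 Computation

**First-order weights.** Take $K\asymp n^{d/(s+d)}$ and

$$\hat\theta_{\rm cal}=K^{-1}\sum_QF\{T_Q(\hat P)\}.\tag{1}$$

When the cutoffs equal one, this is $\hat P(A\hat wY)$, where $\hat w\in\mathcal V_K$ solves the calibration equations $\hat P(A\hat wg)=\hat Pg$ for all $g\in\mathcal V_K$. The weights $\hat w$ need not be positive.

**Two draws per stratum.** Take nested partitions with $K_0\le K$ cubes, where

$$K_0\asymp n^{d/(\gamma+d)},\qquad K^{-s/d}\asymp K_0K/n^2.\tag{2}$$

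From replicate $r$, compute

$$\hat w_r=\sum_Qb_Q^TF_w\{T_Q(\hat P_r)\},\qquad \hat\mu_r=\sum_Qb_Q^TF_\mu\{T_Q(\hat P_r)\}.$$

Use the coarse partition for $\hat w_r$ and the fine one for $\hat\mu_r$ if $\alpha\ge\beta$, and the reverse otherwise. With $H_{pqr}=\hat P_p(A\hat w_q\hat\mu_r)$, set

$$\hat\theta_{\rm two}=\hat P_1(AY\hat w_2+\hat\mu_2)-\tfrac12(H_{112}+H_{121}+H_{211}-H_{111}).\tag{3}$$

**Remark 1.** Double cross-fitting needs three independent samples, one for each factor of $H$. Splitting the strata into folds does not supply them, because a fixed subset of strata does not represent $P$. The combination in (3) cancels all pairwise covariances using only two replicates.

## 4 Main results

**Theorem 1.** *Under Assumptions 1 and 2, for all $m,n\ge1$,*

$$R(\mathcal D)\asymp R(\mathcal S_1)\asymp(mn)^{-1/2}+n^{-r_1},\qquad r_1=\frac{s}{s+d}.$$

*The estimator based on (1) attains this rate. The lower bound holds for self-weighting designs with $X$ uniform in every cluster.*

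Thus independence of $X$ and $U_i$ does not improve the rate, even if the law of $X$ is known.

**Theorem 2.** *Under Assumptions 1 and 2, for all $m,n\ge1$,*

$$R(\mathcal S_2)\asymp(mn)^{-1/2}+n^{-r_2},\qquad r_2=\frac{s(2\gamma+d)}{(s+d)(\gamma+d)}.$$

*The estimator based on (3) attains this rate. The lower bound holds for self-weighting designs.*

**Corollary 1.** *Suppose the clusters, together with their designs, are iid, and $k\in\{1,2\}$. Under Assumptions 1 and 2, the minimax error for $\tau$ over $\mathcal S_k$ is of order $m^{-1/2}+n^{-r_k}$. The largest difference in $\tau$ between two models with the same data distribution is of order $n^{-r_k}$. In particular, the rate $m^{-1/2}$ is attainable if and only if $n\gtrsim m^{1/(2r_k)}$. The statements for $k=1$ also hold over $\mathcal D$.*

The theorems are informative even without clustering. For $m=1$, the conditions for a root-$n$ rate are as follows. The last row is the known iid benchmark.

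| Design | Condition | Threshold for $\alpha=\beta$ |
|---|---|---|
| $\mathcal D$ or $\mathcal S_1$ | if and only if $s\ge d$ | $d/2$ |
| $\mathcal S_2$ | if and only if $2s(2\gamma+d)\ge(s+d)(\gamma+d)$ | $d/3$ |
| iid | if $s>d/2$, and only if $s\ge d/2$ | $d/4$ |

As $\min(\alpha,\beta)\to0$, the three thresholds for $\gamma$ tend to $d$, $d/\sqrt3$ and $d/2$.

When the identification error is negligible, calibration matches the design-weighted augmented estimator that knows each cluster's propensity score and outcome regressions.

**Corollary 2.** *Under Assumptions 1 and 2 and designs in $\mathcal D$, suppose $n\to\infty$ and $mn^{1-2r_1}\to0$. Then the estimator based on (1) satisfies*

$$\hat\tau-\bar\tau=m^{-1}\sum_i(\hat P_i-P_i)g_i+o_p\{(mn)^{-1/2}\},$$

*where $g_i=\mu_1-\mu_0+A(Y-\mu_1)/e-(1-A)(Y-\mu_0)/(1-e)$ is evaluated at $P_i$.*

**Remark 2.** The lower bound in Theorem 1 applies in two situations. With one draw per stratum, it holds even if the labels and all joint inclusion probabilities of the sampled units are released. If labels are withheld, it holds for proportional stratified sampling with only $O(n^{d/(s+d)})$ strata. This follows by merging the strata that have identical laws in the proof.

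## 5 Extension to more draws per stratum

Let $\hat\theta^{(j)}$ be (1) computed from the average of the first $j$ replicates. Choose $c_1,\dots,c_k$ such that $\sum_jc_j=1$ and $\sum_jc_jj^{-r}=0$ for $1\le r<k$. Put

$$\hat\theta_{\rm jack}=\sum_{j=1}^kc_j\hat\theta^{(j)}.\tag{4}$$

For a categorical covariate, use the categories as cells and take $b=1$.

**Theorem 3.** *Fix $k\ge1$ and suppose Assumption 1 holds.*

*(a) Replace Assumption 2 by the following: $X$ has $K\le n$ categories, each with probability in $[1/(BK),B/K]$, and $1/B\le e\le1-1/B$. Then*

$$R(\mathcal S_k)\asymp(mn)^{-1/2}+(K/n)^k.$$

*The lower bound holds for self-weighting designs with $X$ uniform in every cluster.*

*(b) Under Assumption 2, $R(\mathcal S_k)\lesssim(mn)^{-1/2}+n^{-ks/(s+kd)}$.*

For $m=1$, part (a) shows that root-$n$ estimation is possible exactly when $K\lesssim n^{1-1/(2k)}$. In particular, with first-order weights alone, no bias correction can move the limit $K\lesssim\sqrt n$. By part (b), for each $s>d/2$, any $k\ge s/(2s-d)$ restores the root-$n$ rate.

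## 6 Discussion

Taking one unit per stratum is known to prevent unbiased variance estimation (Cochran, 1977). Our results show that it can also slow the best achievable rate of point estimation. The reason is that the analyst cannot separate the covariance of sampling errors in treatment and outcome from confounding in the population.

Several restrictions should be kept in mind. The least favorable strata are localized in $X$ and related to both treatment and outcome, so the lower bounds do not cover designs known to be noninformative. The lower bound in Theorem 2 uses cluster-specific covariate densities that are bounded but not uniformly smooth. The estimators are tuned with known $\alpha$, $\beta$ and $B$. Finally, we have not determined the exact Hölder rate for $k\ge3$.

## Appendix A. Upper bounds

### A.1 Theorem 1 and Corollary 2

Let $w_K$ and $\mu_K$ be the $\langle\cdot,\cdot\rangle$-projections of $w$ and $\mu$ onto $\mathcal V_K$. Their coefficients on $Q$ are $F_w\{T_Q(P)\}$ and $F_\mu\{T_Q(P)\}$. Local Taylor approximation gives $\|w-w_K\|\lesssim K^{-\alpha/d}$ and $\|\mu-\mu_K\|\lesssim K^{-\beta/d}$. Hence

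$$\theta(P)-K^{-1}\sum_QF\{T_Q(P)\}=\langle w-w_K,\mu-\mu_K\rangle=O(K^{-s/d}).\tag{5}$$

Put $\xi_Q=T_Q(\hat P)-T_Q(P)$. By Definition 1, $E\xi_Q=0$ and $E|\xi_Q|^2\lesssim K/n$. Expanding $F$ gives

$$\hat\theta_{\rm cal}-\theta(P)=(\hat P-P)\{\mu_K+Aw_K(Y-\mu_K)\}+\text{Rem},$$

$$E|\text{Rem}|\lesssim K/n+K^{-s/d}.$$

The function in braces is uniformly bounded. The linear terms are therefore independent across clusters, with mean zero and variance $O(1/n)$. Averaging, with $K\asymp n^{d/(s+d)}$, proves the upper bound in Theorem 1.

As $K\to\infty$, the function in braces converges to $\mu+Aw(Y-\mu)$ in $L^2(P)$, uniformly in $P$. Applying the variance bound of Definition 1 to the difference proves Corollary 2. ∎

### A.2 Theorem 3

Let $K\lesssim n$. For one replicate of a design in $\mathcal S_k$, $\xi_Q=\sum_h\xi_h$ is a sum of independent centered vectors with

$$|\xi_h|\lesssim K/n,\qquad \sum_hE|\xi_h|\lesssim KP(X\in Q)\lesssim1.\tag{6}$$

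Its joint cumulants of order $q\ge2$ are therefore $O\{(K/n)^{q-1}\}$. Averaging $j$ replicates multiplies them by $j^{1-q}$.

A moment of order $q$ of this average is a sum over partitions into $p$ blocks of size at least two. Each term is $j^{-(q-p)}$ times a coefficient that is free of $j$ and of order $(K/n)^{q-p}$. Expand $F$ through order $2k-1$. The coefficients in (4) cancel every term with $1\le q-p<k$. The other terms, and the Taylor remainder, are $O\{(K/n)^k\}$. With (5), the bias is $O\{(K/n)^k+K^{-s/d}\}$, and the last term is absent for a categorical covariate.

Since $F$ is Lipschitz, replacing one draw changes (4) by $O(1/n)$. The Efron–Stein inequality gives variance $O(1/n)$. Averaging over clusters proves the upper bound in (a). Taking $K\asymp n^{kd/(s+kd)}$ proves (b). ∎

### A.3 Theorem 2

Assume $\alpha\ge\beta$; the other case exchanges the roles of $w$ and $\mu$. The choice (2) satisfies $K\lesssim n$ and $K^{-s/d}\asymp n^{-r_2}$.

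Let $\bar w=E\hat w_1$ and $\bar\mu=E\hat\mu_1$. Expand each $H_{pqr}$ around $(P,\bar w,\bar\mu)$. Independence of the replicates gives

$$E\hat\theta_{\rm two}-\theta(P)=-\langle\bar w-w,\bar\mu-\mu\rangle+\Delta/2,$$

$$\Delta=E(\hat P_1-P)\{A(\hat w_1-\bar w)(\hat\mu_1-\bar\mu)\}.$$

**The product term.** Second-order expansions give $\|\bar w-w\|\lesssim K_0/n+K_0^{-\gamma/d}\lesssim K_0/n$ and $\|\bar\mu-\mu_K\|\lesssim K/n$. Since $\bar w\in\mathcal V_K$,

$$\langle\bar w-w,\mu_K-\mu\rangle=\langle w_K-w,\mu_K-\mu\rangle.$$

The product term is thus $O(K_0K/n^2+K^{-s/d})$.

**The term $\Delta$.** Fix a fine cube $Q$ inside a coarse cube $Q_0$. Let $\xi=\sum_h\xi_h$ and $\xi^0=\sum_h\xi_h^0$ be the errors in their moment vectors. On $Q$ we have $b_{Q_0}=D_Qb_Q$ for a bounded matrix $D_Q$. Writing $\xi_\Gamma$ for the $\Gamma$ block of $\xi$, define

$$V(\xi)=\xi_\Gamma\big[F_\mu\{T_Q(P)+\xi\}-EF_\mu\{T_Q(\hat P_1)\}\big].$$

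Then $\Delta=K^{-1}\sum_QE\{\zeta^TD_QV(\xi)\}$, where $\zeta$ is the centered coefficient vector of $\hat w_1$ on $Q_0$.

We have $|V(\xi)|\lesssim|\xi|(|\xi|+K/n)$ and $|\nabla V(0)|\lesssim K/n$. The second and third derivatives of $V$ are bounded, because $F_\mu$ has compact support. Also,

$$\zeta=\nabla F_w\{T_{Q_0}(P)\}\,\xi^0+O(|\xi^0|^2+K_0/n).$$

By Cauchy–Schwarz and the fourth-moment bounds from A.2, the remainder in $\zeta$ contributes $O(K_0K/n^2)$.

For the linear part, work coordinatewise and put $\xi^{-h}=\xi-\xi_h$. Independence gives

$$E\{\xi_h^0V(\xi)\}=E(\xi_h^0\xi_h)^TE\nabla V(\xi^{-h})+O\big(E|\xi_h^0||\xi_h|^2\big).$$

Since $E\xi^{-h}=0$, we have $|E\nabla V(\xi^{-h})|\lesssim K/n$. Now sum over $h$, using (6) and $|\xi_h^0|\lesssim K_0/n$. This gives $|\Delta|\lesssim K_0K/n^2$, so the bias is $O(n^{-r_2})$.

**Variance.** The functions $\hat w_r$ and $\hat\mu_r$ are bounded. Replacing one draw alters two atoms of mass $O(1/n)$. It alters $\hat w_r$ by $O(K_0/n)$ on at most two coarse cubes, and $\hat\mu_r$ by $O(K/n)$ on at most two fine cubes. Conditionally on the old and new draws, the weighted masses of these cubes have second moments $O(K_0^{-2})$ and $O(K^{-2})$. The change in (3) therefore has second moment $O(n^{-2})$. Efron–Stein gives variance $O(1/n)$, and averaging over clusters completes the proof. ∎

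## Appendix B. Lower bounds

### B.1 Reduction

All designs below are self-weighting. Any specified stratum laws are realized by a population with a uniform stratum label. Any resulting $P$ is realized with Assumption 1 by generating the potential outcomes independently of $A$ given $X$, and then the label given $Z$.

For the term $(mn)^{-1/2}$, give all strata the same law. Take $X$ uniform, $e=1/2$, $Y(0)=0$, and $Y(1)=\pm1$ with mean $0$ or a small multiple of $(mn)^{-1/2}$. Le Cam's two-point argument applies.

For the other terms, we construct priors $\Pi_0,\Pi_1$ on the stratum laws of one cluster that give exactly the same data distribution. Define their *gap* by

$$D=|E_{\Pi_1}\tau(P)-E_{\Pi_0}\tau(P)|.$$

Draw the clusters independently from either prior. Every estimator has the same expectation in the two cases. By Jensen's inequality its maximal risk is at least $D/2$, for $\bar\tau$ and for $\tau$, and for every $m$.

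Throughout, $\kappa>0$ is a sufficiently small constant.

### B.2 Theorem 3(a)

Assign $L=\lfloor n/K\rfloor$ strata to each category. A stratum with parameter $u\in[0,\kappa]$ has $X$ equal to its category, and

$$P(A=1,Y=\pm1)=\frac{1+u\pm1/2}{4},\qquad P(A=0,Y=0)=\frac{1-u}{2}.$$

Leftover strata have $X$ uniform and $u=0$. In the population, $X$ is uniform and the effect in a category is

$$\frac1{2\{1+(K/n)\sum_hu_h\}}.\tag{7}$$

Let $\nu_j$ be the law of $\kappa N/(k+1)$, where $N$ is binomial$(k+1,1/2)$ conditioned to have parity $j$. Integration against $\nu_1-\nu_0$ is a constant multiple of a difference of order $k+1$. Under $\Pi_j$, draw all the $u_h$ independently from $\nu_j$.

The law of $k$ draws from a stratum is a polynomial of degree $k$ in $u$, so the data distributions agree. Now replace $\nu_0$ by $\nu_1$ one stratum at a time. Each replacement changes the expectation of (7) by an amount of order $(K/n)^{k+1}$. The sign is always the same, since the derivative of order $k+1$ of $1/(1+x)$ has constant sign. Hence $D\gtrsim L(K/n)^{k+1}\asymp(K/n)^k$. ∎

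The case $K=1$ also satisfies Assumption 2, with an independent uniform $X$ appended. It proves the lower bounds of Theorems 1 and 2 for bounded $n$. We may therefore assume below that $n$ is large.

### B.3 A telescoping lemma

Give each stratum in a group a *type* $t$, which determines its law $P_t$. Encode a multiset of types as a monomial in variables $x_t$, and a signed measure on multisets as a polynomial. Let $\|\cdot\|_1$ be the sum of the absolute coefficients, which is submultiplicative.

The types are placed in uniformly random order within the group. The data distribution of a monomial is thus the symmetrized product of the laws $P_t^{\otimes k}$. Consequently,

$$\sum_tc_tP_t^{\otimes k}=0\ \Longrightarrow\ \text{every multiple of }\sum_tc_tx_t\text{ induces the zero measure on the data.}\tag{8}$$

Use the types $(a,b)\in\{(0,0),(1,0),(0,1),(1,1),(-1,-1)\}$. Let $S_1$ and $S_2$ be the sums of $a$ and of $b$ over a multiset, and put

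$$\mathsf R=x_{11}-x_{10}-x_{01}+x_{00}.$$

**Lemma 1.** *Let $N_1,N_2$ be positive integers and $J=N_1N_2$. There is a homogeneous polynomial $\mathsf M$ of degree less than $4J$, with nonnegative coefficients summing to one, such that $\|\mathsf R\mathsf M\|_1\le6/J$ and every monomial of $\mathsf M$ has $0\le S_1<N_1$ and $0\le S_2<N_2$.*

*Proof.* Write $[x,y]_N=N^{-1}\sum_{j=0}^{N-1}x^jy^{N-1-j}$, so that $(x-y)[x,y]_N=(x^N-y^N)/N$. Take

$$\mathsf M=x_{00}\,[x_{00},x_{10}]_{N_1}\,[x_{00},x_{01}]_{N_2}\,[x_{00}x_{11},x_{10}x_{01}]_J\;x_{-1,-1}^{J-1}.$$

Its degree is $N_1+N_2+3J-4<4J$. The last two factors together contribute zero to $S_1$ and $S_2$, which gives the stated ranges. Finally,

$$x_{00}\mathsf R=(x_{00}-x_{10})(x_{00}-x_{01})+(x_{00}x_{11}-x_{10}x_{01}).$$

After multiplication by the remaining factors of $\mathsf M$, these two terms have norms at most $4/(N_1N_2)$ and $2/J$. ∎

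The signed measure $\sigma=(J/6)\mathsf R\mathsf M$ has total mass zero and norm at most one. It is therefore a difference $\pi_1-\pi_0$ of probability measures: add the same multiple of $x_{00}\mathsf M$ to its positive and negative parts. Both measures have $S_1\le N_1$ and $S_2\le N_2$.

For functions $G,p,q$, let $[G,p,q]$ denote the law

$$P(dx,A=1,Y=\pm1)=\frac{G\pm q}{4}\,dx,\qquad P(dx,A=0,Y=0)=\frac{G+p}{2}\,dx.$$

It is affine in $(G,p,q)$, and it is a probability measure if $|p|,|q|\le G$ and $\int(G+p/2)=1$. For this law,

$$f=G+\frac p2,\qquad e=\frac1{2+p/G},\qquad \mu_1=\frac qG,\qquad \tau(P)=\int q+\frac12\int\frac{pq}{G}.\tag{9}$$

Fix a nonzero smooth function $\phi$ with integral zero and compact support in $(0,1)^d$. Write $\phi_Q$ for its rescaling to $Q$. We use the standard fact that disjoint smooth bumps of width $1/\ell$ and amplitude $\delta$ have $\alpha$-Hölder norm $O(\delta\ell^\alpha)$.

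### B.4 Theorem 1

Let $\ell$ be the largest integer such that $4JK\le n$, where

$$K=\ell^d,\qquad N_1=\lceil\ell^\beta\rceil,\qquad N_2=\lceil\ell^\alpha\rceil,\qquad J=N_1N_2.$$

Then $J\asymp n/K\asymp\ell^s$. Assign $\lfloor n/K\rfloor$ strata to each cube $Q$. A stratum of type $(a,b)$ has the law $[G,p,q]$ with

$$p=\kappa aK\phi_Q,\qquad q=\kappa bK\phi_Q,\qquad G=K1_Q-p/2.$$

Under $\Pi_j$, draw a multiset from $\pi_j$ independently in each cube. Unused strata in a cube have type $(0,0)$, and leftover strata have law $[1,0,0]$. The stratum law is affine in $(a,b)$. By (8), the two priors give the same data distribution.

Put $\lambda=\kappa K/n$. On $Q$, the population has

$$p=z_1\phi_Q,\qquad q=z_2\phi_Q,\qquad G=1-p/2,$$

where $z_1=\lambda S_1\le\kappa\ell^{-\alpha}$ and $z_2=\lambda S_2\le\kappa\ell^{-\beta}$. By (9), $f=1$ and Assumption 2 holds.

The contribution of $Q$ to $\tau(P)$ is

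$$\frac{z_1z_2}{2K}\int\frac{\phi^2}{1-z_1\phi/2}.$$

Its mixed derivative in $(z_1,z_2)$ is $(2K)^{-1}\int\phi^2(1-z_1\phi/2)^{-2}\gtrsim1/K$. Multiplication by $\mathsf R$ takes a mixed difference with both steps equal to $\lambda$, and $\mathsf M$ averages that difference. Summing over cubes gives

$$D\gtrsim J\lambda^2\asymp K/n\asymp n^{-r_1}.$$

Since $\mathcal S_1\subset\mathcal D$, Theorem 1 follows. ∎

### B.5 Theorem 2

**Scales.** Put $\eta=\min(\alpha,\beta)$, $\ell_0=\lfloor n^{1/(\gamma+d)}/64\rfloor$ and $K_0=\ell_0^d$. Let $v$ be the largest integer such that $8JK\le n$, where

$$\ell=4v\ell_0,\qquad K=\ell^d,\qquad N_1=\lceil\ell^\eta\rceil,\qquad N_2=\lceil v^\gamma\rceil,\qquad J=N_1N_2.$$

The value $v=1$ is feasible. By maximality,

$$J\asymp n/K,\qquad K_0/n\asymp\ell_0^{-\gamma},\qquad K_0K/n^2\asymp\ell^{-s}\asymp n^{-r_2}.\tag{10}$$

Call the $K_0$ coarse cubes *blocks*. Fix a smooth $\Phi$ with integral zero and compact support in $(0,1)^d$, equal to one on $[1/4,1/2]^d$. In each block $Q_0$, the rescaled function $\Phi_{Q_0}$ equals one on $v^d$ fine cubes. Declare an odd number $2I+1\ge v^d/2$ of these *active*.

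**Strata.** Assign $\lfloor n/K\rfloor$ strata to each fine cube $Q\subset Q_0$. Their baseline law is $[G_Q,0,0]$, with $G_Q=(K1_Q+K_01_{Q_0})/2$. Leftover strata have law $[1,0,0]$, so the average baseline is $[1,0,0]$.

In active cubes we use types $(\varepsilon,a,b)$ with $\varepsilon=\pm1$. If $\alpha\ge\beta$, such a stratum has

$$G=G_Q+\kappa aK\phi_Q,\qquad p=\kappa\varepsilon K_0\Phi_{Q_0},\qquad q=\kappa bK\phi_Q.$$

If $\beta>\alpha$, exchange $p$ and $q$. All unused strata keep their baseline law.

Let $\mathsf R^\varepsilon$ and $\mathsf M^\varepsilon$ be the polynomials of Lemma 1 in the variables $x_{\varepsilon ab}$. Define

$$\sigma^\varepsilon=(J/6)\,\mathsf R^\varepsilon\mathsf M^+\mathsf M^-.$$

The law of two draws from a stratum is quadratic in $(\varepsilon,a,b)$, and $\mathsf R^+-\mathsf R^-$ is a third-order difference. By (8), $\sigma^+$ and $\sigma^-$ induce the same signed measure on the data.

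As in B.3, write $\sigma^\varepsilon=\pi_1^\varepsilon-\pi_0^\varepsilon$, completing both parts with $x_{\varepsilon00}\mathsf M^+\mathsf M^-$. For $\rho\in[0,1]$, put $\pi_\rho^\varepsilon=\pi_0^\varepsilon+\rho\sigma^\varepsilon$. Every multiset in its support has at most $8J$ members, $S_1\le2N_1$, $S_2\le2N_2$, and first indices summing to $\varepsilon$.

**Priors.** For one block, define $\Lambda^\varepsilon(\rho_+,\rho_-)$ as follows. Choose $I+1$ active cubes uniformly and give them sign $\varepsilon$. Give the other $I$ the opposite sign. Independently in each cube of sign $\pm$, draw a multiset from $\pi_{\rho_\pm}^\pm$.

For $j\in\{0,1\}$, let $\Lambda_j^\varepsilon$ be this prior with $\rho_\varepsilon=j$ and $\rho_{-\varepsilon}$ uniform on $[0,1]$. Differentiating in $\rho_\varepsilon$ and integrating gives

$$\Lambda_1^\varepsilon-\Lambda_0^\varepsilon=(I+1)\int_0^1\!\!\int_0^1\Xi^\varepsilon(\rho_+,\rho_-)\,d\rho_+\,d\rho_-.\tag{11}$$

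Under $\Xi^\varepsilon$, one uniformly chosen active cube carries $\sigma^\varepsilon$. The others are split uniformly into $I$ cubes with law $\pi_{\rho_+}^+$ and $I$ with law $\pi_{\rho_-}^-$. Only the distinguished factor depends on $\varepsilon$. Hence (11) induces the same measure on the data for both signs.

Independently across blocks, use

$$\Pi_1=\tfrac12(\Lambda_1^++\Lambda_0^-),\qquad \Pi_0=\tfrac12(\Lambda_0^++\Lambda_1^-).$$

These priors give identical data distributions.

**Smoothness.** Take $\alpha\ge\beta$; the other case again exchanges $p$ and $q$. Under $\Lambda^\varepsilon$, the first indices in a block sum to $\varepsilon$. With $\lambda=\kappa K/n$, the population in that block is therefore

$$G=1+\sum_Qz_{1Q}\phi_Q,\qquad p=t\,\Phi_{Q_0},\qquad q=\sum_Qz_{2Q}\phi_Q.$$

The sums run over active cubes, and

$$t=\varepsilon\kappa K_0/n,\qquad z_{1Q}=\lambda S_1\le\kappa v^{-\gamma},\qquad z_{2Q}=\lambda S_2\le\kappa\ell^{-\eta}.$$

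The $\eta$-Hölder norm of $q/G$ is $O(\kappa)$. Since $\Phi_{Q_0}=1$ on active cubes,

$$\frac pG=t\,\Phi_{Q_0}-t\sum_Q\frac{z_{1Q}\phi_Q}{1+z_{1Q}\phi_Q}.$$

Its $\gamma$-Hölder norm is $O(|t|\ell_0^\gamma+|t|\kappa v^{-\gamma}\ell^\gamma)=O(\kappa)$. By (9), Assumption 2 holds.

**The gap.** In either case, an active cube contributes

$$\frac{t}{2K}\,z_2W(z_1),\qquad W(z)=\int\frac{\phi}{1+z\phi},$$

to $\tau(P)$, and inactive cubes contribute nothing. The derivative $W'(z)=-\int\phi^2(1+z\phi)^{-2}$ is negative and bounded away from zero. Thus the integral of $z_2W(z_1)$ against $\sigma^\varepsilon$ is negative, with magnitude of order $J\lambda^2$.

In (11), $t$ is fixed given $\varepsilon$, and $\sigma^\varepsilon$ has total mass zero. Only the distinguished cube contributes to the integral of $\tau(P)$. The sign of $t$ is $\varepsilon$, so the two contributions add in $\Pi_1-\Pi_0$. Summing over blocks, and using $K_0(I+1)\asymp K$ and (10),

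$$D\gtrsim K_0(I+1)\,\frac{K_0}{nK}\,J\lambda^2\asymp\frac{K_0K}{n^2}\asymp n^{-r_2}.$$

This proves Theorem 2. ∎

### B.6 Corollary 1

The upper bound follows from $E|\bar\tau-\tau|\lesssim m^{-1/2}$. For the matching term in the lower bound, let the cluster effects be $\pm1/2$ and perturb their probabilities by a small multiple of $m^{-1/2}$.

Sections B.2, B.4 and B.5 give models with equal data distributions whose values of $\tau$ differ by order at least $n^{-r_k}$. Conversely, $E\hat\tau$ depends only on the data distribution, and by Appendix A it lies within $O(n^{-r_k})$ of $\tau$. ∎

## References

Arkhangelsky, D. and Imbens, G. W. (2024). Fixed effects and the generalized Mundlak estimator. *Review of Economic Studies* 91.

Ben-Michael, E., Feller, A. and Keele, L. (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* 86.

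Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *Journal of the Royal Statistical Society B* 78.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Cochran, W. G. (1977). *Sampling Techniques*, 3rd edn. Wiley.

Garg, S., Pabbaraju, C., Shiragur, K. and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv preprint.

Korn, E. L. and Graubard, B. I. (2003). Estimating variance components by using survey data. *Journal of the Royal Statistical Society B* 65.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

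Mahalanobis, P. C. (1946). Recent experiments in statistical sampling in the Indian Statistical Institute. *Journal of the Royal Statistical Society* 109.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pfeffermann, D., Skinner, C. J., Holmes, D. J., Goldstein, H. and Rasbash, J. (1998). Weighting for unequal selection probabilities in multilevel models. *Journal of the Royal Statistical Society B* 60.

Rao, J. N. K., Verret, F. and Hidiroglou, M. A. (2013). A weighted composite likelihood approach to inference for two-level models from survey data. *Survey Methodology* 39.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

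Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *Journal of the American Statistical Association* 66.

Yang, S. (2016). Propensity score weighting for causal inference with multi-stage clustered data. arXiv:1607.07521.
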